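\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}
\sloppy

\title{Nearly Tight Bounds on the Randomized Comparison Complexity of Crisp Bisimulations for Fuzzy Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The largest crisp bisimulation of a fuzzy graph depends on the edge degrees only through their order. Nguyen and Tran compute it in time $O((m\log l+n)\log n)$ for a graph with $n$ vertices, $m$ edges and $l$ different degrees. We ask how many comparisons of edge degrees are needed when the rest of the graph is known, all other computation is free, and the algorithm may be randomized but must never err. For $n\le m\le n^2$ and $2\le l\le m$ we prove the lower bound $\Omega(\min\{m\log l,\ m+n\log n\})$. Our main result is that this bound is always tight up to a factor $O(\log^*n)$, and tight up to a constant factor when $m\le n\log n/\log^*n$ or $m\ge n\log n\log\log n$. In the latter range, a constant expected number of comparisons per edge suffices. The upper bounds concern comparisons only, not running time. The saving disappears in two neighboring settings. With counting successors, $\Theta(m\log l)$ comparisons are needed. With degrees from an arbitrary finite lattice given as a black box, $\Omega(m\log n)$ joins are needed, even if meets and order tests are free.
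\end{abstract}

\section{Introduction}

Fuzzy automata, fuzzy transition systems and fuzzy interpretations in description logics can all be viewed as graphs whose edges carry degrees from $[0,1]$. To minimize such a structure, one merges the vertices related by its largest crisp bisimulation. Roughly speaking, two vertices are merged if their strongest edges into each class have the same degree.

The additional work in the fuzzy case thus consists of finding and comparing maxima. If the classes were known, their maxima could be found with fewer than one comparison per edge. But the classes emerge gradually, and each split of a class calls for new maxima. This work studies how many comparisons that process requires.

\subsection{Related Work}

Let $n$, $m$ and $l$ be the numbers of vertices, nonzero edges and different edge degrees. Paige and Tarjan~\cite{PT} compute the bisimilarity classes of a crisp graph in time $O((m+n)\log n)$. Nguyen and Tran~\cite{NT} extended their method to fuzzy graphs. They obtained the bound $O((m\log l+n)\log n)$, and the bound $O((m\log m+n)\log n)$ for a variant that counts successors. Wi{\ss}mann {\em et al.}~\cite{WDMS} have comparable bounds for weights in any commutative monoid; see also Lombardy and Sakarovitch~\cite{LS}. {\'C}iri{\'c} {\em et al.}~\cite{CIJD} treat degrees from residuated lattices.

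Berkholz {\em et al.}~\cite{BBG} and Groote {\em et al.}~\cite{GMV} proved lower bounds of order $(m+n)\log n$ for crisp graphs. These apply to partition refinement algorithms and measure the work spent on splitting blocks. They do not address access to degrees.

In the comparison model, Fredman~\cite{Fredman} showed that $s$ keys whose order is one of $W$ given permutations can be sorted with $\log_2W+2s$ comparisons. Goddard {\em et al.}~\cite{GKKS} gave optimal randomized algorithms for comparing all given pairs of keys and for finding the maxima of given sets. Miltersen~\cite{Miltersen} recently found the maxima of $s$ given sets on $s$ keys deterministically with $O(s\log\log s)$ comparisons. In these two works the pairs and sets are known in advance. In our problem they depend on the keys.

\subsection{Motivation and Our Contributions}

The bound of~\cite{NT} exceeds the crisp one by a factor $\log l$, which pays for keeping degrees in order. If only comparisons are counted, one can sort all the degrees once, at the cost $O(m\log l)$. We know of no better previous bound. It is natural to expect that sorting is unavoidable, since this would give a lower bound of order $m\log n$ for all comparison-based algorithms when $l\ge n$.

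We show that the answer depends on the setting. Let $n\le m\le n^2$ and $2\le l\le m$. In the first three items, algorithms are randomized and always correct, and the cost is the expected number of comparisons between edge degrees.
\begin{enumerate}
\item Computing the largest crisp bisimulation costs $\Omega(\min\{m\log l,\ m+n\log n\})$ (Theorem~\ref{thm:lower}).
\item For every $t\ge1$, it can be computed at the cost
\[ O(tm+n\log n\cdot\log^{(t)}n), \]
where $\log^{(t)}$ is the $t$ times iterated logarithm (Theorem~\ref{thm:upper}). Hence the lower bound is tight up to a factor $O(\log^*n)$. It is tight up to a constant if $m\le n\log n/\log^*n$, or if $m\ge n\log n\cdot\log^{(t)}n$ for a fixed~$t$.
\item With counting successors, the cost is $\Theta(m\log l)$ (Theorem~\ref{thm:counting}).
\item If the degrees come from an arbitrary finite lattice given as a black box, then deciding whether two given vertices are bisimilar takes $\Omega(m\log n)$ joins, even with bounded error and free meets and order tests (Theorem~\ref{thm:lattice}).
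\end{enumerate}
For example, dense fuzzy graphs with unrestricted degrees need $\Theta(n^2)$ comparisons without counting and $\Theta(n^2\log n)$ with counting.

Items 1 and 3 are elementary. Item 2 is the main result, and item 4 shows that it depends on the degrees being linearly ordered. Item 2 does not give a faster program, because the choice of comparisons may take exponential time or more. We also leave a gap of at most $O(\log^*n)$ when $m$ is close to $n\log n$.

Several ideas are borrowed. The skeleton of our algorithm is that of~\cite{NT,PT}. Lemma~\ref{lem:local} adapts the recursive sampling of~\cite{GKKS} to a distribution of sets. The entropy argument in Lemma~\ref{lem:ideal} is of the kind used in correlation rounding~\cite{RT}. Lemma~\ref{lem:simulate} lets the possible traces of an algorithm vote on the next comparison, following~\cite{Fredman,Miltersen}.

\subsection{The Structure of This Work}

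Section~\ref{sec:prel} fixes the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:skeleton} reduces the upper bound to finding maxima of sets that are repeatedly split. Section~\ref{sec:known} solves that problem when the splits are independent of the degrees, and Section~\ref{sec:details} removes this assumption. Sections~\ref{sec:counting} and~\ref{sec:lattice} deal with counting successors and with lattices. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prel}

We write $\log x=\max\{1,\log_2x\}$, and $\log^*n$ is the least $t\ge1$ with $\log^{(t)}n=1$.

A {\em fuzzy graph} consists of finite sets $V$, $\Sigma_V$, $\Sigma_E$ and functions $E:V\times\Sigma_E\times V\to[0,1]$ and $L:V\to(\Sigma_V\to[0,1])$. An {\em edge} is a triple $\langle x,r,y\rangle$ whose {\em degree} $E(x,r,y)$ is nonzero. For $Y\subseteq V$, let $E(x,r,Y)=\{E(x,r,y)\mid y\in Y\}$.

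We call a partition of $V$ {\em stable} if any two vertices $x,x'$ in the same block satisfy $L(x)=L(x')$ and
\[ \sup E(x,r,Y)=\sup E(x',r,Y)\quad\text{for all } r\in\Sigma_E \text{ and all blocks } Y. \]
It is {\em s-stable} if any two such vertices have the same label and, for all $r$, $Y$ and $d>0$, equally many $r$-edges of degree $d$ into $Y$. The classes of the largest crisp bisimulation form the coarsest stable partition~\cite[Lemma~3.2]{NT}. With counting successors they form the coarsest s-stable partition~\cite[Lemma~5.2]{NT}. The reader may take these facts as the definitions of {\em bisimilar} and {\em s-bisimilar} vertices.

The {\em shape} of a fuzzy graph consists of $V$, the set of edges without their degrees, and the partition of $V$ according to $L$. (For a fixed $\Sigma_V$, finding that partition would take $O(n\log n)$ further comparisons.) A {\em comparison algorithm} for a shape is a decision tree. Each internal node compares the degrees of two edges, with outcome $<$, $=$ or $>$, and each leaf names a partition. The output must be correct for every assignment of degrees from $(0,1]$. A {\em randomized} algorithm is a probability distribution on such trees.

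Let $C(n,m,l)$ be the least number $c$ with the following property. For every shape with at most $n$ vertices and $m$ edges, some randomized algorithm computes the coarsest stable partition with at most $c$ expected comparisons on every input with at most $l$ different edge degrees. Define $C_s(n,m,l)$ in the same way for the coarsest s-stable partition. Asymptotic statements are for large $n$.

We use Yao's minimax principle~\cite{Yao}: the optimal randomized cost equals the maximum, over input distributions, of the optimal average cost of a deterministic algorithm. It applies because a shape has finitely many orderings of the degrees, with ties, and finitely many trees without repeated comparisons. We also use that $N$ different leaves of a ternary tree have average depth at least $\log_3N$.

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If $n\le m\le n^2$ and $2\le l\le m$, then $C(n,m,l)=\Omega(\min\{m\log l,\ m+n\log n\})$. This holds already with one edge label and no vertex labels.
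\end{theorem}

\begin{proof}
It suffices to prove the bounds $\Omega(m)$ and $\Omega(\min\{m\log l,\ n\log n\})$.

For the first, let $k=\lfloor\sqrt m/3\rfloor$. Take $k$ sinks and $2k$ further vertices, each with edges to all the sinks. Let all degrees be $1/2$. If a run leaves an edge uncompared, then raising its degree to $1$ changes the correct output but not the run. So every run makes at least $k^2$ comparisons.

For the second, let $d=\min\{\lfloor m/n\rfloor,\lfloor\log n\rfloor\}$ and $q=\lfloor n/2\rfloor$. Take a directed path $y_1,\dots,y_d$ and $q$ further vertices, each with edges to all the $y_j$. The $y_j$ are pairwise non-bisimilar. Hence two of the further vertices are bisimilar iff they have the same vector of $d$ degrees. Fix $l$ possible degrees and let $N=\min\{l^d,\lfloor q/2\rfloor\}$. Give $N$ of the vertices distinct fixed vectors, and give each remaining one any of these $N$ vectors. This produces at least $N^{q/2}$ different outputs. The average cost on these inputs is at least
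\[ (q/2)\log_3N=\Omega(n\min\{d\log l,\log n\})=\Omega(\min\{m\log l,\ n\log n\}).\qedhere \]
\end{proof}

\section{The Skeleton of the Algorithm}\label{sec:skeleton}

Fix a shape with $n\ge2$ vertices and $m$ edges. When looking for maxima we regard the edges as {\em keys}, strictly ordered by degree, with ties broken by a fixed numbering.

A {\em block-edge} of a partition $\bbQ$ is a non-empty set consisting of all $r$-edges from $x$ into $Y$, for some $x$, $r$ and $Y\in\bbQ$. When a block of $\bbQ$ is split in two, each block-edge either stays the same or is {\em cut} into two non-empty parts. Algorithm~\ref{alg} is a variant of~\cite[Algorithm~1]{NT}. All its choices follow fixed rules.

\begin{algorithm}[ht]
\caption{The skeleton\label{alg}}
let $\bbP$ be the partition of $V$ according to $L$, and let $\bbQ=\{V\}$\;
find the maximum of every block-edge of $\bbQ$\;
for each $r$ in turn, split the blocks of $\bbP$ according to $\sup E(x,r,V)$\label{line:init}\;
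\While{$\bbQ\ne\bbP$}{
 choose $Y\in\bbQ$ and $Y'\in\bbP$ with $Y'\subsetneq Y$\;
 replace $Y$ in $\bbQ$ by $Y'$ and $Y\setminus Y'$\;
 find the maximum of every new block-edge\;
 for each $r$ in turn, split the blocks of $\bbP$ according to $\langle\sup E(x,r,Y'),\ \sup E(x,r,Y\setminus Y')\rangle$\label{line:split}\;
}
\Return $\bbP$\;
\end{algorithm}

\begin{lemma}\label{lem:skeleton}
Algorithm~\ref{alg} returns the coarsest stable partition. Apart from finding maxima, it needs $O(m+n\log n)$ comparisons.
\end{lemma}

\begin{proof}
Before each iteration, $\bbP$ refines $\bbQ$, and $\sup E(x,r,Y)$ is constant on each block of $\bbP$ for all $r$ and $Y\in\bbQ$. Moreover, every stable partition refines $\bbP$. This last property is preserved because $Y'$ and $Y\setminus Y'$ are unions of blocks of any stable partition. Since $\bbQ$ gains a block in each iteration, the loop ends, and correctness follows.

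Consider line~\ref{line:split} for a label $r$ and a block $X$. Let $d$ be the common value of $\sup E(x,r,Y)$ on $X$. A vertex without $r$-edges into $Y'$ has the pair $\langle0,d\rangle$, and one without $r$-edges into $Y\setminus Y'$ has the pair $\langle d,0\rangle$. These vertices are grouped without comparisons. Each of the other vertices, say $k$ in number, has a pair without zeros and a block-edge that has just been cut.

We group these $k$ vertices as in multiset sorting~\cite{MS}. Find a lexicographic median of their pairs with $O(k)$ comparisons~\cite{BFPRT}, remove its group, and recurse on the smaller and on the larger pairs. A vertex that ends in the new block $X'$ takes part in at most $1+\log_2(|X|/|X'|)$ calls. Over the whole run, the first terms sum to at most $m$, since there are at most $m$ cuts. The second terms sum to at most $\log n$ for each vertex. Line~\ref{line:init} is handled in the same way.
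\end{proof}

The {\em history} $H$ of the input is the sequence of values taken by $\bbQ$. It does not depend on how maxima are found, and it determines all block-edges. Read backwards, it is a partition followed by fewer than $n$ merges. So there are at most $n^{3n}$ histories.

It remains to find the maxima. For one block-edge on its own this can be as hard as sorting, since each cut may remove just the current maximum. We will exploit that all block-edges follow one history, which has only $O(n\log n)$ bits.

\section{Finding Maxima under a Known Distribution}\label{sec:known}

In this section the keys have a fixed but unknown order. A relation between keys is {\em known} if it follows by transitivity from the comparisons made. A set is {\em sorted} if all relations between its members are known. To {\em locate} a key in a sorted set is to find its position by binary search.

\subsection{Sorting a Random Set in Advance}

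\begin{lemma}\label{lem:local}
Let $A$ be a set of $k$ keys, $q\ge2$ an integer, and $\nu$ a distribution on subsets of $A$ of size at most $q$. There is a randomized procedure with $O(k\log q)$ comparisons after which a set drawn independently from $\nu$ is sorted with probability at least $1-1/q$.
\end{lemma}

\begin{proof}
We may assume that $q$ exceeds a large constant. We prove a bound $ck\log q$ by induction on $k$. If $k<36$, we sort $A$. Otherwise, replace the empty set in $\nu$ by a singleton, and let $v,v'$ be independent uniform members of a set drawn from $\nu$. It suffices to leave the relation between $v$ and $v'$ unknown with probability at most $q^{-3}$.

The distribution of $\langle v,v'\rangle$ is symmetric. Let $\mu_v$ be the distribution of $v'$ given $v$, chosen arbitrarily if $v$ has probability zero. Put $N=q^4$ and $b=\lceil36\ln N\rceil$. The procedure is as follows.
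\begin{enumerate}
\item Choose a uniform subset $S\subseteq A$ of size $\lceil k/36\rceil$. For each key $v$, draw independent lists $P(v)$ and $P'(v)$, each of $N$ independent samples from $\mu_v$. Let
\[ R(v)=S\cap\Bigl(P(v)\cup\bigcup\nolimits_{w\in P'(v)}P(w)\Bigr). \]
\item Recurse on $S$, with the parameter $q^9$ and the distribution of $R(v)\cup R(v')$ for a random pair $\langle v,v'\rangle$. These sets have at most $2(N+N^2)\le q^9$ members.
\item Locate each $v$ in $R(v)$, provided that $R(v)$ is sorted.
\item Compare each $v$ with the $2b$ keys of largest $\mu_v$-probability among those whose relation to $v$ was unknown after step~3 (or with all of them, if there are fewer).
\end{enumerate}
Step~2 costs at most $c(k/18)\cdot9\log q=(c/2)k\log q$. Steps 3 and~4 cost $O(k\log q)$. The bound on the cost follows for large $c$.

Let $F^+(v)$ consist of the $b$ smallest distinct keys above $v$ in $P(v)$, or of all of them if there are fewer. For each key $w$, let $f(w)$ be the smallest key above $w$ in $S\cap P(w)$, or $\infty$ if there is none. For a random pair $\langle v,v'\rangle$, consider four events.
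\begin{itemize}
\item $v'\notin P(v)$, and $v'$ is among the $b$ smallest distinct keys above $v$ in $P(v)\cup\{v'\}$. By symmetry among $N+1$ samples, this has probability at most $b/(N+1)$.
\item $F^+(v)$ has $b$ members and misses $S$. This has probability at most $(35/36)^b\le1/N$.
\item $f(v)<v'$, but no $w\in P'(v')$ satisfies $f(v)\le f(w)<v'$. Given $v'$, $S$ and the lists $P(\cdot)$, the key $v$ and the entries of $P'(v')$ are independent samples from $\mu_{v'}$. So this has probability at most $1/(N+1)$.
\item $R(v)\cup R(v')$ is not sorted after step~2. This has probability at most $1/N$.
\end{itemize}
Suppose that none of them occurs, that $v<v'$, and that $v'\notin F^+(v)$. Then $F^+(v)$ has $b$ members, all below $v'$, and one of them is in $S$. Hence $v<f(v)\le f(w)<v'$ for some $w\in P'(v')$. As $f(v)\in R(v)$ and $f(w)\in R(v')$, all three relations are known after step~3.

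The case $v>v'$ is symmetric, with a set $F^-(v)$ of at most $b$ keys below $v$. Thus the probability that the relation is unknown after step~3 and $v'\notin F^+(v)\cup F^-(v)$ is at most $2(b+3)/N\le q^{-3}$. For each $v$, step~4 settles at least as much $\mu_v$-probability as comparing $v$ with $F^+(v)\cup F^-(v)$ would. This proves the lemma.
\end{proof}

\subsection{Splitting Sequences}

A {\em splitting sequence} for a set $A$ starts from the partition $\{A\}$ and repeatedly cuts one part into two non-empty parts. An {\em online strategy} must report the maximum of $A$, and the maximum of each new part when it appears.

\begin{proposition}\label{prop:split}
Let $A$ be a set of $s$ keys and $\nu$ a distribution on splitting sequences for $A$. There is a randomized online strategy that is correct on all sequences, never repeats a comparison, and, for every fixed order of the keys, makes $O(s)$ expected comparisons on a sequence drawn from~$\nu$.
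\end{proposition}

\begin{proof}
Extend each sequence by a fixed rule until all parts are singletons. Its {\em layout} is the arrangement of $A$ in a row such that every part is an interval and every cut puts the smaller part on the left. Ties follow a fixed rule. The strategy does not know the layout of the actual sequence.

Call $A$ and the left parts of all cuts {\em heads}. Every part is a suffix of the smallest head containing it, which we call its head. A head properly contained in another has at most half its size. So heads with sizes in $[2^j,2^{j+1})$ are disjoint, and at most $2s/2^j$ heads have size at least $2^j$.

\smallskip\noindent{\em Preprocessing.}
For each $i\ge1$ with $4^i\le s$, put $g=16^i$ and do the following. Form $S_i$ by taking each key independently with probability $2^{-i}$. For a key $e$ and a layout $\lambda$, let $W_i(e,\lambda)$ be the set of keys of $S_i$ at distance between $1$ and $g^2$ from $e$ in $\lambda$. Draw independent layouts $\lambda_1,\dots,\lambda_g$ according to $\nu$, and let $C_i(e)=\bigcup_jW_i(e,\lambda_j)$.

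Apply Lemma~\ref{lem:local} to $S_i$, with $q=g^4$ and the distribution of $C_i(e)\cup W_i(e,\lambda)$, where $e$ is uniform and $\lambda$ is drawn according to $\nu$. These sets have at most $2g^2(g+1)\le g^4$ members. The total expected cost is $\sum_iO(s2^{-i}i)=O(s)$.

\smallskip\noindent{\em Answering.}
A key $e$ of a part $Z$ is {\em exposed} in $Z$ if no key of $Z$ is known to be greater. When $Z$ appears, compare two exposed keys as long as there are two, and report the last exposed key. The smaller key in such a comparison suffers a {\em loss}. Right after the $4^i$-th loss of $e$, locate $e$ in $C_i(e)$, provided that this set is sorted. Comparisons with known outcomes are skipped throughout.

The strategy is clearly correct. Locating $e$ in $C_i(e)$ costs $O(i)$, so it remains to bound the expected number of losses by $O(s)$. A key never loses twice to the same key, and so it has fewer than $s$ losses.

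\smallskip\noindent{\em Bad keys.}
Fix $i$ with $4^i\le s$, let $g=16^i$, and let $\lambda$ be the actual layout. A {\em guard} of $e$ is a key of $W_i(e,\lambda)$ greater than $e$. Call $e$ {\em bad} in each of the following cases.
\begin{itemize}
\item[(a)] $e$ is among the first $g$ or the last $g$ keys of a head of size at least $g^2$.
\item[(b)] $s\ge g^2$, and $e$ has no guard at distance less than $g$.
\item[(c)] $C_i(e)\cup W_i(e,\lambda)$ is not sorted after the preprocessing, or some guard of $e$ is smaller than all keys of $C_i(e)$ above $e$.
\item[(d)] At least $4^i$ keys to the left of $e$ are greater than $e$, and the nearest $4^i$ of them all lie outside $S_i$.
\end{itemize}
At most $2g\cdot2s/g^2=4s/g$ keys satisfy (a). For (b), divide the layout into at most $2s/g$ intervals of at most $g$ keys. The $j$-th greatest key of an interval satisfies (b) with probability at most $(1-2^{-i})^{j-1}$. The expected number of such keys is therefore at most $2^i\cdot2s/g$.

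By Lemma~\ref{lem:local}, the first condition in (c) holds for at most $s/g^4$ keys in expectation. The second says that, among $\lambda,\lambda_1,\dots,\lambda_g$, the layout $\lambda$ alone provides the smallest key above $e$ in $W_i(e,\cdot)$. By symmetry, this has probability at most $1/(g+1)$. Finally, (d) has probability at most $\exp(-2^i)$. The expected number of bad keys is thus $O(s8^{-i})$.

\smallskip\noindent{\em A key that is not bad has at most $4^{i+1}$ losses.}
Let $e$ be such a key, and consider its losses after the $4^i$-th one. Since (c) fails, $e$ is by then known to be smaller than all its guards. So these losses occur in nested parts $Z_1\supsetneq Z_2\supsetneq\cdots$ that contain no guard of $e$. We claim that
\begin{itemize}
\item[(i)] each $Z_j$ has fewer than $g^2$ keys to the left of $e$;
\item[(ii)] the heads of the $Z_j$, except possibly the head of $Z_1$, have size less than $g^2$.
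\end{itemize}
Both claims are trivial if $s<g^2$. Otherwise, since (b) fails, $e$ has a guard at distance less than $g$. If that guard is on the right, then $e$ is among the last $g$ keys of each $Z_j$, and hence of its head. Since (a) fails, all these heads have size less than $g^2$, which gives (i) and (ii). If the guard is on the left, then $e$ is among the first $g$ keys of $Z_1$, which gives (i). Every head in question other than that of $Z_1$ lies inside $Z_1$. So $e$ is among its first $g$ keys, and (ii) follows because (a) fails.

Suppose that $e$ loses in $Z_j$ to a key $u$ on its left. The part $Z_j$ contains $u$ and all keys between $u$ and $e$. By (i), any of them that is greater than $e$ and lies in $S_i$ would be a guard. Since (d) fails, there are at most $4^i-1$ possible keys $u$.

Suppose instead that $e$ loses to a key on its right. It cannot lose again while the right end of its part stays the same. So there is at most one such loss for each head. By (ii), there are at most $1+\log_2g^2=1+8i$ of them. Altogether $e$ has at most $2\cdot4^i+8i\le4^{i+1}$ losses.

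\smallskip
We have shown that the expected number of keys with more than $4^{i+1}$ losses is $O(s8^{-i})$. Hence the expected number of losses is at most $16s+\sum_{i\ge1}4^{i+2}\cdot O(s8^{-i})=O(s)$.
\end{proof}

\section{Details of the Algorithm and Complexity Analysis}\label{sec:details}

Proposition~\ref{prop:split} does not apply directly, because the history depends on the degrees. We first reduce the problem to very small sets, most of which are nearly independent of the history. The reduction itself makes too many comparisons, and we then show how to skip most of them.

Fix $t\ge1$ and a distribution $\mD$ on the inputs of the given shape. Let $\sigma=\max\{\sigma_0,\log^{(t+1)}n\}$, where $\sigma_0$ is a sufficiently large absolute constant. Note that $\sigma^4=O(\log^{(t)}n)$.

\subsection{Data Structures}

We maintain a forest of sets of keys, called {\em bags}. The roots are the initial block-edges, each of size at most $n$. A bag is a subset of its parent and never changes. It is {\em small} if it has at most $\sigma$ keys, and {\em large} otherwise. Small bags have no children. When a large bag $A$ is created, we put each of its keys into its {\em sample} independently with probability $1/\log|A|$, and sort the sample. This takes $O(|A|)$ expected comparisons.

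To find the maximum of a block-edge $B$, we call $\Max(A,B)$ for the root $A\supseteq B$. For a large bag $A$, the call $\Max(A,Z)$ works as follows.
\begin{itemize}
\item If $Z$ meets a child $A'$ of $A$, return $\Max(A',Z\cap A')$.
\item Otherwise make a {\em release from $Z$}. Let $\tau$ be the greatest key of the sample of $A$ that lies in $Z$. Compare the other keys of $Z$ with $\tau$, and create the child $A'=\{e\in Z\mid e\ge\tau\}$. If $Z$ has no sample key, create the child $A'=Z$ instead. Return $\Max(A',A')$.
\end{itemize}
The comparisons made in releases are {\em threshold comparisons}. All other comparisons, including those of Lemma~\ref{lem:skeleton}, are {\em direct}.

Any two of the sets $B\cap A$, where $B$ ranges over all block-edges of the run, are nested or disjoint. So fewer than $2|A|$ different non-empty sets arise in this way. If $Z$ meets a child $A'$ released earlier from $Z_0$, then $Z\subseteq Z_0$. Since $A'$ consists of the greatest keys of $Z_0$, it contains the maximum of $Z$. The procedure is therefore correct. Also, no release is made from a set that meets an existing child. Hence the children of $A$ are disjoint, and $Z$ meets at most one of them.

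Let $M$ be the sum of the sizes of all bags created.

\begin{lemma}\label{lem:bags}
For every input, the expectation of $M$ is $O(tm)$.
\end{lemma}

\begin{proof}
Let $\gamma(s)=\lceil\log^2s\rceil$. Call a large bag $A$ of size $s$ {\em successful} if all its children have size at most $\gamma(s)$. If $A$ is not successful, its sample misses the $\gamma(s)$ greatest keys of some set $B\cap A$. These sets do not depend on the sample. So, conditionally on everything before the creation of $A$, the probability of failure is at most $2s\exp(-\log s)\le1/2$.

For $s>\sigma_0$ we have $\gamma(\gamma(s))\le\log s$. The bags containing a given key form a chain, which reaches a small bag after at most $2t+2$ successful ones. The expected length of the chain is at most $4t+5$.
\end{proof}

\subsection{Small Bags}

Let $A$ be a small bag and $\pi_A$ the order of its keys. Apart from repetitions, the calls $\Max(A,\cdot)$ follow a splitting sequence for $A$ that is determined by $H$.

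When $A$ is created, condition $\mD$ on all answers and random choices so far. (If these have probability zero, simply sort $A$.) Let $I$ be the mutual information between $\pi_A$ and $H$, in bits, under this conditional distribution.
\begin{itemize}
\item If $I\ge\sigma^{-2}$, sort $A$.
\item Otherwise, run the strategy of Proposition~\ref{prop:split} for the conditional distribution of the splitting sequence. The strategy uses fresh random choices and only its own comparisons.
\end{itemize}
This completes the description of an always correct algorithm, which we denote by $\mI$. Let $D$ be its number of direct comparisons.

\begin{lemma}\label{lem:ideal}
On an input drawn from $\mD$, the expectation of $D+M$ is $O(tm+\sigma^4n\log n)$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:skeleton} and~\ref{lem:bags} cover everything except the comparisons in small bags. The small bags are disjoint, so their total size is at most $m$.

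Consider a small bag with $I<\sigma^{-2}$. By Pinsker's inequality~\cite{CT}, the total variation distance between the joint distribution of $\langle\pi_A,H\rangle$ and the product of its marginals is at most $\sqrt I\le1/\sigma$. Under the product distribution, the strategy has expected cost $O(|A|)$. Its cost never exceeds $|A|^2$. Its true expected cost is therefore at most $O(|A|)+|A|^2/\sigma=O(|A|)$.

Now consider the bags with $I\ge\sigma^{-2}$. Let $\mF_j$ be the record of all answers and random choices up to the creation of the $j$-th small bag, or the record of the whole run if there is no such bag. If that bag $A$ is sorted, then $\mF_{j+1}$ determines $\pi_A$. Writing $\Ent$ for entropy, we obtain
\[ \Ent(H\mid\mF_j)-\Ent(H\mid\mF_{j+1})\ \ge\ \sigma^{-2}\Pr[\text{the $j$-th small bag exists and has } I\ge\sigma^{-2}]. \]
The left-hand sides sum to at most $\Ent(H)\le3n\log n$. So at most $3\sigma^2n\log n$ bags are sorted in expectation, each with at most $\sigma^2$ comparisons.
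\end{proof}

\subsection{The Revised Algorithm}

Fix the random choices of $\mI$ so that the bound of Lemma~\ref{lem:ideal} still holds. Now $\mI$ is deterministic. Its {\em trace} on an input is the sequence of answers to all its comparisons.

\begin{lemma}\label{lem:simulate}
There is a deterministic comparison algorithm that, on every input, computes the output of $\mI$ with $O(D+M+n\log n)$ comparisons. Here $D$ and $M$ refer to the run of $\mI$ on that input.
\end{lemma}

\begin{proof}
We first encode each possible trace $T$. Write its history with $\lceil3n\log n\rceil$ bits, and then follow the run. For each direct comparison, write the answer with two bits. When a large bag $A$ is created, write $3|A|$ bits that mark
\begin{itemize}
\item the sets $B\cap A$ from which a child of $A$ will be released, and
\item the keys of $A$ that will belong to a child of $A$.
\end{itemize}
In a release from $Z$, a key $e\in Z$ joins the new child iff $e$ is marked and $Z$ is the smallest marked set containing $e$. A decoder can therefore recover all threshold answers, run $\mI$, and tell where the code ends. The code is thus prefix-free, and its lengths $\ell(T)$ satisfy
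\[ \sum\nolimits_T2^{-\ell(T)}\le1,\qquad \ell(T)\le3n\log n+1+2D+3M. \]

Give each trace $T$ the weight $2^{-\ell(T)}$ and simulate $\mI$. Discard a trace as soon as it disagrees with the simulated run. Every direct comparison is really made. A threshold comparison of $e$ with $\tau$ in a bag $A$ is really made only if its answer does not follow by transitivity from the real comparisons so far. In that case $e$ is not in the sample of $A$, because the sample is sorted.

Each real threshold comparison with the answer $e<\tau$ is followed by a {\em probe}. For each remaining trace $T$, let $\theta(T)$ be the smallest threshold for which $T$ answers ``$e$ is smaller'' in a release of a child of $A$. This key exists and lies in the sorted sample of $A$. Let $\theta$ be a weighted median of the keys $\theta(T)$, and compare $e$ with $\theta$.
\begin{itemize}
\item If $e>\theta$, discard all traces with $\theta(T)\le\theta$.
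\item If $e<\theta$, halve the weights of all traces with $\theta(T)\ge\theta$.
\end{itemize}
Each probe multiplies the total weight by at most $3/4$.

The actual trace $T^*$ is never discarded, since $e<\theta(T^*)$. If a probe for $e$ and $A$ halves its weight, then $e<\theta\le\theta(T^*)$ becomes known. All later answers ``$e$ is smaller'' in $A$ then follow by transitivity, so there is no further probe for this pair. Hence the weight of $T^*$ stays at least $2^{-\ell(T^*)-M}$, and there are $O(\ell(T^*)+M)$ probes.

The real comparisons consist of $D$ direct ones, two for each probe, and the threshold comparisons with the answer $e>\tau$. There are at most $M$ of the last kind, because each key of a bag joins at most one child.
\end{proof}

\subsection{Complexity Analysis}

\begin{theorem}\label{thm:upper}
For every $t\ge1$ and every shape with $n\ge2$ vertices and $m$ edges, some always correct randomized comparison algorithm computes the partition corresponding to the largest crisp bisimulation with
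\[ O(tm+n\log n\cdot\log^{(t)}n) \]
expected comparisons on every input. The hidden constant is absolute.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:ideal} and~\ref{lem:simulate}, for every $\mD$ there is a deterministic algorithm that is correct on all inputs and has average cost $O(tm+\sigma^4n\log n)$ under $\mD$. Since $\sigma^4=O(\log^{(t)}n)$, the minimax principle gives the theorem.
\end{proof}

\begin{corollary}
Let $n\le m\le n^2$, $2\le l\le m$ and $\beta=\min\{m\log l,\ m+n\log n\}$. Then $C(n,m,l)$ is $\Omega(\beta)$ and $O(\beta\log^*n)$. It is $\Theta(\beta)$ if $m\le n\log n/\log^*n$, and also if $m\ge n\log n\cdot\log^{(t)}n$ for a fixed~$t$.
\end{corollary}

\begin{proof}
Binary insertion into a list of the distinct degrees sorts all degrees with $O(m\log l)$ comparisons, and this determines the output. Combine this with Theorems~\ref{thm:lower} and~\ref{thm:upper}, taking $t=\log^*n$ except in the last case.
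\end{proof}

\section{The Setting with Counting Successors}\label{sec:counting}

When successors are counted, sorting is optimal. The argument is of the kind used for testing set equality~\cite{Reingold}.

\begin{theorem}\label{thm:counting}
If $n\le m\le n^2$ and $2\le l\le m$, then $C_s(n,m,l)=\Theta(m\log l)$.
\end{theorem}

\begin{proof}
Sorting gives the upper bound. For the lower bound, take the first shape in the proof of Theorem~\ref{thm:lower}. Two of its $2k$ non-sinks are s-bisimilar iff their edges have the same multiset of degrees. Let $l'=\min\{l,k\}$. Fix a multiset of $k$ degrees with $l'$ values, each occurring at least $\lfloor k/l'\rfloor$ times. It has $N\ge(l'!)^{\lfloor k/l'\rfloor}=2^{\Omega(k\log l')}$ arrangements.

Give one non-sink a fixed arrangement and each other one an arbitrary arrangement. In all these $N^{2k-1}$ inputs, the non-sinks are s-bisimilar. If two of the inputs reached the same leaf, their average would reach it too. In the average, the fixed vertex keeps its multiset, while some other vertex has a strictly smaller sum of squared degrees. The output would then be wrong. So all the leaves differ, and the average cost is $\Omega(k^2\log l')=\Omega(m\log l)$.
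\end{proof}

In particular, a comparison-based algorithm can improve the time bound $O((m\log m+n)\log n)$ of~\cite{NT} by a factor of at most $O(\log n)$ in this range.

\section{The Setting with Degrees from a Lattice}\label{sec:lattice}

Now let the degrees come from a finite lattice, and read $\sup$ as the join. The correctness argument of Lemma~\ref{lem:skeleton} shows that the coarsest stable partition still exists. Vertices in one of its blocks are again called bisimilar.

A {\em lattice algorithm} knows the shape but not the lattice. It holds the degrees, the bottom and the top as opaque values. It may form joins and meets of values it holds, and test them for $\le$.

\begin{theorem}\label{thm:lattice}
Let $n\le m\le n^2$. Suppose that a randomized lattice algorithm decides whether two given vertices are bisimilar, over every finite lattice, with error probability at most $1/3$. Then it makes $\Omega(m\log n)$ expected joins on some input with at most $n$ vertices and $m$ edges. This holds with one edge label, no vertex labels, and any number of meets and order tests.
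\end{theorem}

As in lower bounds for generic groups~\cite{Shoup}, we compare runs that coincide until some operation has a lucky outcome. Here there are about $\log n$ hidden irregularities, and each is hard to find before the preceding ones.

\subsection{The Construction}

Let $k=2^h$ be the largest power of two with $6k\le\sqrt m$, and let $\bbF=\{0,1\}^h$, viewed as a vector space over the two-element field. A {\em row} is an element of $R=\bbF\times\{0,1\}$, and a {\em cell} is an element of $R\times\bbF$. Let $U=R\times\bbF\times\{0,1\}$, so that each cell has two elements in $U$. For $A\subseteq U$, let $\supp A$ be the set of cells having an element in $A$. A {\em half cell} of $A$ is a cell having exactly one element in $A$.

Choose independent uniform {\em secrets} $\langle a_j,b_j\rangle\in\bbF^2$ for $1\le j\le h$. Put $\rho_j=\langle a_j,0\rangle$ for $j<h$, and $\rho_h=\langle a_h,1\rangle$. Define
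\[ W_j=\{w\in\bbF\mid a_1\cdot w=\dots=a_j\cdot w=0\},\qquad Z_j=\{\rho_j\}\times(b_j+W_{j-1}), \]
with $W_0=\bbF$. For $0\le j\le h$, let $K_j$ consist of the sets $A\subseteq U$ in which every half cell $\gamma$ satisfies
\begin{equation}\label{eq:closed}
\supp A=\{\gamma\},\quad\text{or}\quad \gamma=\langle\rho_i,b_i\rangle \text{ and } \supp A\subseteq Z_i \text{ for some } i\le j.
\end{equation}
The family $K_j$ depends only on the first $j$ secrets, and $K_0\subseteq\dots\subseteq K_h$. It contains $\emptyset$, $U$ and all singletons, and it is closed under intersection. So it is a lattice under inclusion. A join is obtained from the union by completing the half cells that violate~\eqref{eq:closed}.

The graph has the vertices $c\in\bbF$, $x_{\rho,\beta}$ and $s_\beta$, for $\rho\in R$ and $\beta\in\{0,1\}$. Its edges are
\begin{itemize}
\item $x_{\rho,\beta}\to c$ with degree $\{\langle\rho,c,\beta\rangle\}$, for all $\rho$, $\beta$ and $c$;
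\item $c\to x_{\langle a,0\rangle,\,a\cdot c}$ with degree $U$, for all $a,c\in\bbF$;
\item $s_\beta\to x_{\langle a,1\rangle,\,\beta}$ with degree $U$, for all $a\in\bbF$ and $\beta$.
\end{itemize}
It has $5k+2\le n$ vertices and $5k^2+2k\le m$ edges.

\begin{lemma}\label{lem:two}
The vertices $s_0$ and $s_1$ are bisimilar over $K_{h-1}$, but not over $K_h$.
\end{lemma}

\begin{proof}
Over $K_{h-1}$, take as blocks the cosets of $W_{h-1}$, the singletons $\{x_{\rho_j,\beta}\}$ for $j<h$, the pairs $\{x_{\rho,0},x_{\rho,1}\}$ for all other rows, and $\{s_0,s_1\}$. Each coset has at least two elements. So, for the vertices of such a pair, the join over a coset has no half cells and does not depend on $\beta$. The other conditions for stability are immediate.

Over $K_h$, vertices $x_{\rho,\beta}$ of different rows are not bisimilar, since their joins over $V$ have different supports. Suppose that any two bisimilar elements of $\bbF$ differ by an element of $W_{j-1}$, which is true for $j=1$. Let $Y$ be the class of $b_j$. The join of the degrees from $x_{\rho_j,\beta}$ into $Y$ has its support inside $Z_j$. It therefore contains $\langle\rho_j,b_j,\beta\rangle$ but not $\langle\rho_j,b_j,1-\beta\rangle$. Hence $x_{\rho_j,0}$ and $x_{\rho_j,1}$ are not bisimilar. If $j<h$, bisimilar $c,c'\in\bbF$ must then satisfy $a_j\cdot c=a_j\cdot c'$, which continues the induction. For $j=h$, it follows that $s_0$ and $s_1$ are not bisimilar.
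\end{proof}

\subsection{The Number of Joins}

\begin{lemma}\label{lem:runs}
Let a deterministic lattice algorithm make at most $N$ joins. The probability that its outputs over $K_{h-1}$ and $K_h$ differ is at most $h^2/k+\exp(8N/k^2)(3/4)^h$.
\end{lemma}

\begin{proof}
For $0\le i<j\le h$ and $1\le u\le N$, let $F(i,u,j)$ be the following event. The run over $K_i$ has a $u$-th join, and the union of its operands
\begin{itemize}
\item has at most two half cells, one of which is $\langle\rho_j,b_j\rangle$, and
\item has a support of at least two cells, all in $Z_j$.
\end{itemize}
This event depends only on the first $j$ secrets. Given the first $i$ secrets, the union is fixed. For each of its half cells $\langle\rho,b\rangle$, fix another cell $\langle\rho',c\rangle$ of its support. The event requires, for one of these at most two choices, that $\langle\rho_j,b_j\rangle=\langle\rho,b\rangle$, that $\rho'=\rho$, and that $a_{i+1},\dots,a_{j-1}$ are orthogonal to the nonzero vector $c-b$. Hence
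\[ \Pr[F(i,u,j)\mid\text{the first $i$ secrets}]\le2k^{-2}\,2^{-(j-1-i)}=4k^{-2}\,2^{-(j-i)}. \]

Except with probability at most $h^2/k$, the $a_j$ are distinct. Then every member of $K_h$ has at most one half cell. Define the {\em level} of a value as the least $j$ for which it lies in $K_j$. As long as the run over $K_h$ holds only values of level at most $i$, it coincides with the run over $K_i$. Only a join can raise the greatest level held. If the $u$-th join raises it from $i$ to $j$, then $F(i,u,j)$ occurs, by~\eqref{eq:closed}.

If the two outputs differ, the run over $K_h$ reaches level $h$. So there are $u_1<\dots<u_q\le N$ and $0=j_0<j_1<\dots<j_q=h$ such that all the events $F(j_{p-1},u_p,j_p)$ occur. By successive conditioning, a fixed choice of these indices has probability at most $(4/k^2)^q2^{-h}$. Since $\binom Nq(4/k^2)^q\le2^{-q}\exp(8N/k^2)$, the sum over all choices is at most
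\[ 2^{-h}\exp(8N/k^2)\sum_q\binom hq2^{-q}=\exp(8N/k^2)(3/4)^h.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Let $N=\lfloor k^2h/40\rfloor$, which is $\Theta(m\log n)$. Suppose that the algorithm makes at most $N/10$ expected joins on all the inputs above. Stop it when it attempts more than $N$ joins. Its error probability is then at most $1/3+1/10$. By Lemma~\ref{lem:two}, its outputs over $K_{h-1}$ and $K_h$, with the same random choices, differ with probability at least $2/15$. By Lemma~\ref{lem:runs}, this probability is at most $h^2/k+0.92^h$, a contradiction for large $n$.
\end{proof}

\section{Conclusions}\label{sec:conc}

For $n\le m\le n^2$ and unrestricted degrees, an always correct randomized algorithm needs $\Omega(m+n\log n)$ comparisons to compute the largest crisp bisimulation of a fuzzy graph. We have shown that this many suffice, except possibly for a factor $O(\log^*n)$ when $m$ is close to $n\log n$. On dense graphs, therefore, no argument that counts only comparisons of degrees can prove a superlinear lower bound for such algorithms. Counting successors, or passing to black-box lattices, raises the number of operations on degrees to $\Omega(m\log n)$.

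Three questions remain open. The first is whether $O(m+n\log n)$ comparisons suffice for all $m$. The second is whether randomization is needed. The third is whether the comparisons of Theorem~\ref{thm:upper} can be chosen in polynomial time.

\end{document}
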